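\documentclass[leqno]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb,times}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{THEOREM}[section]
\newtheorem{lemma}{LEMMA}[section]
\newtheorem{definition}{DEFINITION}[section]
\newtheorem{remark}{REMARK}[section]
\newtheorem{proposition}{PROPOSITION}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\HH}{\mathbf H}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}

\begin{document}

\title{Existence and Uniqueness of Extrinsic and Intrinsic Mean Shapes for All Distributions of Convex Contours}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inference for the extrinsic mean shape of a planar contour requires the largest eigenvalue of a mean operator to be simple. We show that this condition always holds for convex contours traversed at constant speed, whatever their distribution and starting points. The eigenvalue gap is at least $1/73$ of the expected area of the normalized contour. If each contour starts at a point farthest from its center of mass, the gap is at least $1/30$. A convex relaxation then gives existence, uniqueness and a finite sample error bound for the intrinsic and Ziezold means as well. With arbitrary starting points, convex contours lie in no ball covered by the classical uniqueness theorems. For them convexity is the exact threshold: uniqueness fails if the total absolute curvature may exceed $2\pi$ by any fixed amount.
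\end{abstract}

\section{Introduction}

The aim of this paper is to decide whether a population of convex contours can fail to have a mean shape. Ellingson, Patrangenaru and Ruymgaart (2013) \cite{EPR} parameterize a contour at constant speed and regard its direct similarity shape as a point of a projective Hilbert space. The Veronese-Whitney (VW) mean of a random shape $[\Gamma]$, $\|\Gamma\|=1$, exists exactly when the largest eigenvalue of $E(\Gamma\otimes\Gamma)$ is simple. The distribution is then called nonfocal. Their limit theorem and neighborhood test assume this property of the unknown distribution, and their covariance formulas have eigenvalue gaps in the denominator. We show that the assumption follows from a property that can be seen on each contour separately, namely convexity.

We first review what is known about uniqueness. The eigenvalue criterion goes back to the finite dimensional work of Kent (1992) \cite{Kent} and Bhattacharya and Patrangenaru (2003) \cite{BP}. For intrinsic means, the theorems of Karcher (1977) \cite{Karcher}, W.~S.~Kendall (1990) \cite{Kendall}, Le (2001) \cite{Le} and Afsari (2011) \cite{Afsari} require the distribution to be carried by a small ball. On a complex projective space, Afsari's theorem allows any radius below $\pi/4$. Other results assume an isotropic density (Aveni et al.\ (2024) \cite{ABM}), or concern almost every sample and not the population (Arnaudon and Miclo (2014) \cite{AM}). Generic uniqueness is not enough for uniform inference, since Hundrieser et al.\ (2024) \cite{HEH} show that no estimator is uniformly consistent near a distribution with several means. We know of no earlier result that derives uniqueness of a mean shape from convexity of the observed objects.

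Let $F$ be the Fr\'echet function of a random convex contour for the VW, Ziezold or intrinsic mean. Our main result, Theorem \ref{t:main}, is that $F$ has a unique minimizer $\mu$ and that
\[
F(\xi)-F(\mu)\ \ge\ \frac{E(\text{area enclosed by }\Gamma)}{73}\,\sin^2 d(\xi,\mu)
\]
for every shape $\xi$, where $d$ is the geodesic distance. The starting points may be chosen in any way, for instance at an anatomical landmark or at random. The shapes in question then form a set with the same diameter $\pi/2$ as the whole space, and this set lies in no ball of radius $\pi/4$. In place of concentration we use orientation. Every counterclockwise convex contour is closer to a suitable counterclockwise template than to the mirror image of that template, and this separates the two leading eigenvalues. The estimates rest on theorems about harmonic maps of the disk due to Clunie and Sheil-Small (1984) \cite{CS} and Weitsman (1998) \cite{Weitsman}, which we apply to the unit tangent of the contour.

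Section 2 reduces uniqueness for a large family of means to nonfocality. Section 3 contains the inequalities for a single convex contour, and Section 4 bounds the eigenvalue gap. In Section 5 these are combined and applied to sample means. Section 6 shows that the hypotheses are needed, and we close with a short discussion.

\section{Uniqueness of means on projective Hilbert spaces}

Let $\HH$ be a separable complex Hilbert space, with scalar product linear in the first argument, and let $P(\HH)$ be its projective space. Points of $P(\HH)$ are represented by unit vectors unless another scaling is specified. The geodesic distance is $d(\gamma,\xi)=\arccos|\ip\gamma\xi|$. The VW embedding sends $[\gamma]$ to the operator $\gamma\otimes\gamma:u\mapsto\ip u\gamma\gamma$, and its chord distance is $\sqrt2\sin d$. For a nonnegative trace class operator $M$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, we write $\gap M=\lambda_1-\lambda_2$.

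\begin{definition}
A \emph{loss} is a continuous convex function $\psi:[0,1]\to\mathbb R$ that is differentiable on $(0,1]$, with $\psi'(1)=-1$. A \emph{$\psi$-mean} of a random object $[\Gamma]$ is a minimizer on $P(\HH)$ of
\[
F(\xi)=E\,\psi(|\ip\Gamma\xi|^2).
\]
\end{definition}

\begin{example}\label{e:loss}
The loss $1-s$ gives the VW mean, also called the full Procrustes mean. The loss $2(1-\sqrt s)$ gives the mean of Ziezold (1994) \cite{Ziezold}. The function $(\arccos\sqrt s)^2$ gives the intrinsic mean. It is a loss because its derivative at $s=\cos^2x$ is $-2x/\sin 2x$, which increases with $s$.
\end{example}

The next proof relaxes a rank one constraint, a device familiar from phase synchronization (see Bandeira et al.\ (2017) \cite{BBS}). Here the relaxation is exact because the gradient of the relaxed problem is, up to a scalar, the mean operator of another distribution on the same set.

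\begin{theorem}\label{t:transfer}
Let $\mathcal S\subset P(\HH)$ be contained in a ball of radius less than $\pi/2$, and assume that every distribution on $\mathcal S$ is nonfocal. Then, for every loss $\psi$, every random object $[\Gamma]$ in $\mathcal S$ has exactly one $\psi$-mean $\mu$. The weight $W=-\psi'(|\ip\Gamma\mu|^2)\ge1$ is integrable, and for all $\xi$,
\begin{equation}\label{growth}
F(\xi)-F(\mu)\ge\gap\bigl(E(W\,\Gamma\otimes\Gamma)\bigr)\,\sin^2d(\xi,\mu).
\end{equation}
\end{theorem}

\begin{proof}
Let $\mathcal D$ be the set of nonnegative operators of trace at most one. It is bounded, closed and convex in the space of Hilbert-Schmidt operators, hence weakly sequentially compact. By dominated convergence, $\Phi(\rho)=E\psi(\ip{\rho\Gamma}\Gamma)$ is weakly sequentially continuous on $\mathcal D$. It therefore has a minimizer $\rho$.

Put $s=\ip{\rho\Gamma}\Gamma$ and $W=-\psi'(s)\in[1,\infty]$, using the right derivative at $0$ and the convention $\infty\cdot0=0$. Convexity gives $0\le Ws\le\psi(0)-\psi(1)$. Given $\tilde\rho\in\mathcal D$, put $\tilde s=\ip{\tilde\rho\Gamma}\Gamma$. For $0<h\le1$, the bounded random variables
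\[
h^{-1}\{\psi(s+h(\tilde s-s))-\psi(s)\}
\]
have nonnegative expectations, and they decrease to $-W(\tilde s-s)$ as $h\downarrow0$. Monotone convergence yields
\begin{equation}\label{first}
E(W\tilde s)\le E(Ws)<\infty.
\end{equation}
Take $\tilde\rho=e\otimes e$, where $[e]$ is the center of a ball as in the statement. Then $\tilde s$ is bounded below by a positive constant, so $EW<\infty$.

The operator $N=E(W\,\Gamma\otimes\Gamma)$ is thus a positive multiple of the mean operator of a distribution on $\mathcal S$. By assumption its largest eigenvalue $\lambda_1$ is simple. Let $\mu$ be a unit eigenvector for it. Inequality \eqref{first} says that $\rho$ maximizes $\tr(N\rho)$ on $\mathcal D$, which forces $\rho=\mu\otimes\mu$. Finally, by convexity of $\psi$,
\[
F(\xi)-F(\mu)\ge E\bigl\{W(|\ip\Gamma\mu|^2-|\ip\Gamma\xi|^2)\bigr\}
=\lambda_1-\ip{N\xi}\xi\ge(\gap N)\sin^2d(\xi,\mu).\qedhere
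\]
\end{proof}

\begin{remark}\label{r:ball}
If $[\Gamma]$ lies in a ball of radius $r<\pi/4$, then $M=E(\Gamma\otimes\Gamma)$ has trace one and $\lambda_1\ge\cos^2r$. Hence $\gap M\ge\cos2r>0$, and Theorem \ref{t:transfer} contains the classical ball criterion for these spaces.
\end{remark}

\section{Similarity shapes of convex contours}

From now on, $\HH$ consists of the $2\pi$-periodic square integrable complex functions with mean zero, and $\ip fg=\frac1{2\pi}\int_0^{2\pi}f\bar g\,dt$. The functions $e_k(t)=e^{ikt}$, $k\neq0$, form an orthonormal basis.

\begin{definition}
A \emph{contour} is a rectifiable simple closed curve $\gamma\in\HH$, traversed once counterclockwise at constant speed. It is \emph{convex} if it bounds a convex region. We write $\mathcal C\subset P(\HH)$ for the set of shapes of convex contours, and $\mathcal C_0$ for the subset on which $|\gamma(0)|=\max_t|\gamma(t)|$.
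\end{definition}

The convex members of the shape space $\Sigma_2^{reg}$ of \cite{EPR} belong to $\mathcal C_0$. For a contour $\gamma$, let $A$ be the enclosed area and put
\[
c_k=\ip\gamma{e_k},\qquad J=|c_1|^2-|c_{-1}|^2 .
\]
Thus $\pi J$ is the signed area of the ellipse $c_1e_1+c_{-1}e_{-1}$. Neither $A$ nor $J$ depends on the starting point, and both are homogeneous of degree two. In this section we scale $\gamma$ to have \emph{unit speed}, so that
\begin{equation}\label{parseval}
\sum_kk^2|c_k|^2=1 .
\end{equation}
The first lemma translates known results into this notation.

\begin{lemma}\label{l:known}
A unit speed convex contour satisfies $|c_1|\ge2/\pi$, $J\ge0$, and
\begin{equation}\label{css}
|\bar c_1c_k-c_{-1}\bar c_{-k}|\le\frac J2\Bigl(1+\frac1k\Bigr),\qquad k=\pm2,\pm3,\dots
\end{equation}
\end{lemma}

\begin{proof}
We have $\gamma'=e^{i\theta}$, where $\theta$ is nondecreasing and $\theta(t+2\pi)=\theta(t)+2\pi$. For every such $\theta$, Theorem 1 of Weitsman \cite{Weitsman} states that the Fourier coefficients $\tau_k$ of $e^{i\theta}$ satisfy $|\tau_0|+|\tau_1|\ge2/\pi$. In our case $\tau_k=ikc_k$, so $|c_1|\ge2/\pi$.

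Next consider any such $\theta$ that is continuous and strictly increasing, without requiring $\tau_0=0$. By the Rad\'o-Kneser-Choquet theorem (Duren (2004) \cite{Duren}, Chapter 3), the harmonic extension $f$ of $e^{i\theta}-\tau_0$ is a sense preserving diffeomorphism of the open unit disk onto a disk. In particular $|\tau_1|>|\tau_{-1}|$, and
\[
\frac{\bar\tau_1f-\tau_{-1}\bar f}{|\tau_1|^2-|\tau_{-1}|^2}=z+\sum_{n\ge2}(g_nz^n+g_{-n}\bar z^n)
\]
is a univalent harmonic map onto a convex domain. Clunie and Sheil-Small \cite{CS} proved that every map with these properties satisfies $|g_{\pm n}|\le(n\pm1)/2$ (see also \cite{Duren}, Chapter 3). That is,
\[
|\bar\tau_1\tau_k-\tau_{-1}\bar\tau_{-k}|\le\tfrac12|k+1|\,(|\tau_1|^2-|\tau_{-1}|^2),\qquad|k|\ge2 .
\]
A general $\theta$ is an almost everywhere limit of continuous strictly increasing ones, so this inequality and $|\tau_1|\ge|\tau_{-1}|$ hold for it too. Substituting $\tau_k=ikc_k$ completes the proof.
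\end{proof}

The choice of a half period in the next proof is also used by Kovalev and Yang (2018) \cite{KY}, Theorem 5.4, to bound $|c_1|+|c_{-1}|$ from below.

\begin{lemma}\label{l:area}
Every convex contour satisfies $J\ge3A/\pi^3$. In particular, $J>0$.
\end{lemma}

\begin{proof}
Take $\gamma$ of unit speed and rotate it so that $c_1c_{-1}\ge0$. Writing $\gamma=x+iy$, we have
\[
v:=|c_1|-|c_{-1}|=2|\ip y{e_1}|.
\]
By the intermediate value theorem we may move the starting point so that $y(0)=y(\pi)=m$. The level $m$ lies strictly between $y_-=\min y$ and $y_+=\max y$. Otherwise half of the contour would be a segment, and the other half, having the same length and endpoints, would coincide with it. By convexity, $y-m$ has one sign on $(0,\pi)$ and the opposite sign on $(\pi,2\pi)$.

Let $I_h=\{t:y(t)>h\}$ for $m<h<y_+$, and $I_h=\{t:y(t)<h\}$ for $y_-<h<m$. Each $I_h$ is an interval inside one of the two half periods. Denote its length by $2\pi q(h)$, so that $q\le1/2$. Then $\int_{I_h}|\sin t|\,dt\ge1-\cos2\pi q=2\sin^2\pi q$. By Fubini's theorem,
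\begin{equation}\label{levels}
v\ge\frac1\pi\int_0^{2\pi}|y-m|\,|\sin t|\,dt\ge\frac2\pi\int\sin^2\pi q\,dh,
\qquad
A\le\int_0^{2\pi}|y-m|\,dt=2\pi\int q\,dh .
\end{equation}

Put $w=y_+-y_-$. The cap bounded by the arc $\gamma(I_h)$ and its chord has perimeter at most $4\pi q(h)$. Shrinking the whole region toward a highest or lowest point shows that this cap contains a copy of the region with ratio $\min(h-y_-,y_+-h)/w$. Perimeter is monotone on convex sets, so $q(h)$ is at least half of this ratio. Hence $\int q\,dh\ge w/8$.

The minimum of $\sin^2\pi q-2q$ on $[0,1/2]$ occurs at the smaller root of $\sin2\pi q=2/\pi$, and equals $-0.105\ldots>-1/8$. Therefore
\[
\int\sin^2\pi q\,dh\ge2\int q\,dh-\frac w8\ge\int q\,dh,
\]
and \eqref{levels} gives $v\ge A/\pi^2$. By Lemma \ref{l:known}, $J=v(|c_1|+|c_{-1}|)\ge v\max(v,4/\pi-v)$. The last expression increases with $v$, and $A/\pi^2\le1/\pi$ by the isoperimetric inequality. Thus $J\ge(A/\pi^2)(3/\pi)$.
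\end{proof}

We now compare a template $w$ with its mirror image $\bar w$. It is essential that the whole bound is proportional to $J$, since $J$ tends to zero for thin contours.

\begin{lemma}\label{l:mirror}
Let $w=e_1+r$, where $r=\sum_{|k|\ge2}r_ke_k$ and $\|r'\|\le0.87$. Then every convex contour satisfies
\[
|\ip\gamma w|^2-|\ip\gamma{\bar w}|^2\ge J\,\omega(\|r'\|),\qquad\text{where }\ \omega(x)=(1-1.14x)(1-0.29x).
\]
\end{lemma}

\begin{proof}
Put $\eta=(\bar c_1\gamma-c_{-1}\bar\gamma)/J$, so that $\gamma=c_1\eta+c_{-1}\bar\eta$. The Fourier coefficients of $\eta$ satisfy $\eta_1=1$, $\eta_{-1}=0$ and, by \eqref{css}, $|\eta_k|\le(1+1/k)/2$ for $|k|\ge2$. With $p=\ip\eta w$ and $q=\ip{\bar\eta}w$ we obtain
\[
|\ip\gamma w|^2-|\ip\gamma{\bar w}|^2=|c_1p+c_{-1}q|^2-|c_1\bar q+c_{-1}\bar p|^2=J(|p|^2-|q|^2).
\]
Let $X=\sum|r_k|$ and $Y=\sum|r_k|/k$. We have $\sum_{|k|\ge2}k^{-2}=\pi^2/3-2<1.14^2$ and $\sum_{k\ge2}k^{-4}=\pi^4/90-1<0.29^2$. The Cauchy-Schwarz inequality therefore gives $X\le1.14\|r'\|<1$ and $Y\le0.29\|r'\|$. Since $|p|\ge1-(X+Y)/2>0$ and $|q|\le(X-Y)/2$, it follows that $|p|^2-|q|^2\ge(1-X)(1-Y)\ge\omega(\|r'\|)$.
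\end{proof}

\section{The Extrinsic Mean Shape of Convex Contours and its Eigenvalue Gap}

\subsection{Arbitrary starting points}

\begin{theorem}\label{t:gap}
Every distribution on $\mathcal C$ is nonfocal. More precisely, if $\Gamma$ is a random convex contour with $\|\Gamma\|=1$, then
\begin{equation}\label{gap}
\gap E(\Gamma\otimes\Gamma)\ \ge\ \frac{EJ(\Gamma)}7\ \ge\ \frac{EA(\Gamma)}{73}\ >\ 0 .
\end{equation}
\end{theorem}

\begin{proof}
The second inequality follows from Lemma \ref{l:area}. For the first, write $\Gamma=\kappa\Gamma_1$, where $\Gamma_1$ has unit speed. Here $1\le\kappa\le\pi/2$, by \eqref{parseval} and Lemma \ref{l:known}. Reweighting the distribution by $\kappa^2/E\kappa^2$ and replacing $\Gamma$ by $\Gamma_1$ divides both sides by $E\kappa^2$. So we may assume that $\Gamma$ has unit speed in place of unit norm. Let
\[
M=E(\Gamma\otimes\Gamma),\quad a=E|c_1|^2,\quad b=E|c_{-1}|^2,\quad\delta=a-b=EJ,\quad T=E\sum_{|k|\ge2}k^2|c_k|^2 .
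\]
Since $a\ge4/\pi^2>0.405$ and $a+b+T=1$,
\begin{equation}\label{bT}
b\ge0.405-\delta,\qquad T\le0.19+\delta .
\end{equation}
The eigenvalues of $M$ satisfy $\lambda_1\ge a$ and $\lambda_2\le\tr M-a\le b+T/4$. Hence $\gap M\ge0.75\delta-0.0475$, which exceeds $\delta/7$ if $\delta\ge0.08$. From here on we assume $0<\delta<0.08$.

\emph{Step 1: the best template orthogonal to the circle.} Let $M'$ be the compression of $M$ to $e_1^\perp$, with largest eigenvalue $\lambda$ and a corresponding unit eigenvector $v=\sum_{k\ne1} v_ke_k$. Then $\lambda\ge b$, and $\lambda\ge\lambda_2$ by the minimax principle. Write $M'=\lambda\,v\otimes v+B$, where $B\ge0$ and $Bv=0$. Then
\[
T=\lambda\sum_{|k|\ge2}k^2|v_k|^2+T_B,\qquad T_B=\sum_{|k|\ge2}k^2\ip{Be_k}{e_k}.
\]
By \eqref{bT}, $\sum_{|k|\ge2}k^2|v_k|^2\le T/b<1$, so $|v_{-1}|^2\ge3/4$. We can thus take $v=\beta(e_{-1}+r)$, where $\beta>0$, $r$ has only frequencies $|k|\ge2$, and $\sigma=\|r'\|$ satisfies $\sigma^2\le4/3$. In this notation,
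\begin{equation}\label{split}
T=\lambda\beta^2\sigma^2+T_B .
\end{equation}
Since $Be_{-1}=-Br$,
\[
\ip{Be_{-1}}{e_{-1}}=\ip{Br}r\le\|r\|^2\sum_{|k|\ge2}\ip{Be_k}{e_k}\le\sigma^2T_B/16 .
\]
Consequently $\sigma^2b\le\lambda\beta^2\sigma^2+\sigma^4T_B/16\le T$, and
\begin{equation}\label{sigma}
\sigma\le\Bigl(\frac{0.19+\delta}{0.405-\delta}\Bigr)^{1/2}\le0.685+3\delta .
\end{equation}
The last step holds because
\[
(0.685+3\delta)^2(0.405-\delta)-(0.19+\delta)\ge\delta(0.195-0.465\delta-9\delta^2)>0 .
\]

\emph{Step 2: shrinking and reflecting the template.} Put $s=1-8\delta$ and $u=e_{-1}+sr$. Using $\beta^{-2}=1+\|r\|^2$, we find that $\|u\|^2-|\ip uv|^2=(1-s)^2\beta^2\|r\|^2$. Also $\lambda\beta^2\|r\|^2\le T/4$, by \eqref{split}. Hence
\[
\ip{Mu}u\ge\lambda|\ip uv|^2\ge\lambda_2\|u\|^2-16\delta^2T .
\]
By \eqref{sigma}, $s\sigma\le0.685-2.48\delta-24\delta^2$. So Lemma \ref{l:mirror} applies to $\bar u=e_1+s\bar r$, and taking expectations gives
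\[
\lambda_1\|u\|^2\ge\ip{M\bar u}{\bar u}\ge\ip{Mu}u+\delta\,\omega(s\sigma).
\]
Together, the last two displays show that
\begin{equation}\label{key}
\|u\|^2\gap M\ge\delta\,\{\omega(s\sigma)-16\delta T\}.
\end{equation}
The function $\omega$ is convex, with $\omega(0.685)>0.175$ and $\omega'(0.685)<-0.977$. Therefore $\omega(s\sigma)\ge0.175+2.42\delta+23\delta^2$. By \eqref{bT}, the expression in braces in \eqref{key} is at least
\[
0.175-0.62\delta+7\delta^2\ge0.175-0.62^2/28>0.16 .
\]
As $\|u\|^2\le1+0.685^2/4<1.12$, we conclude that $\gap M\ge\delta/7$.
\end{proof}

\subsection{Starting at a farthest point}

The farthest point rule was introduced in \cite{EPR} to fix the labeling of a contour. For convex contours it also removes the dependence on area from \eqref{gap}. We will use the inequality of Favard (1929) \cite{Favard} (see also the survey of Scott and Awyong (2000) \cite{SA}): a planar convex region with area $A$, perimeter $\ell$ and circumradius $R$ satisfies $A\ge R(\ell-4R)$.

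\begin{theorem}\label{t:far}
Let $u$ be the ellipse $(\cos\phi)e_1+(\sin\phi)e_{-1}$, where $\phi=\frac12\arcsin\frac18$. Every $[\gamma]\in\mathcal C_0$ satisfies $\cos 2d(\gamma,u)\ge1/30$. Consequently $\gap E(\Gamma\otimes\Gamma)\ge1/30$ for every distribution on $\mathcal C_0$.
\end{theorem}

\begin{proof}
Take $\gamma=x+iy$ of unit speed, rotated so that $\gamma(0)>0$. Its circumradius satisfies $1\le R\le\gamma(0)$. Put $\Delta=\pi-2R$. The function $f(t)=x(t)-\gamma(0)+|t|$ is nonnegative on $[-\pi,\pi]$. Since $x$ has mean zero, the mean of $f$ is $\pi/2-\gamma(0)\le\Delta/2$. Thus $0\le\Delta\le\pi-2<4/\pi$, and
\[
\operatorname{Re}(c_1+c_{-1})=\frac1\pi\int_{-\pi}^\pi(f(t)-|t|)\cos t\,dt\ge\frac4\pi-\Delta>0 .
\]
Lemma \ref{l:area} and Favard's inequality give $J\ge3\Delta(\pi-\Delta)/\pi^3$.

Let $P=|c_1|^2+|c_{-1}|^2$ and $T=1-P$. As in \eqref{bT}, $T\le0.19+J$. Moreover $\|\gamma\|^2\le P+T/4$, and
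\[
2|\ip\gamma u|^2=P+J\cos2\phi+\tfrac18(|c_1+c_{-1}|^2-P).
\]
Since $\cos2\phi-\frac18>0.867>\pi^3/36$, we obtain
\begin{align*}
2|\ip\gamma u|^2-\|\gamma\|^2&\ge0.867J+\tfrac18(|c_1+c_{-1}|^2-1.19)\\
&\ge\tfrac1{12}\Delta(\pi-\Delta)+\tfrac18\{(4/\pi-\Delta)^2-1.19\}\\
&\ge0.0538-0.057\Delta+\Delta^2/24\ \ge\ 0.0538-6(0.057)^2\ >\ 1/30 .
\end{align*}
Divide by $\|\gamma\|^2\le1$ and apply Remark \ref{r:ball}.
\end{proof}

\section{Application to Intrinsic Means and to Sample Mean Shapes}

We return to representatives of unit norm.

\begin{theorem}\label{t:main}
For every loss $\psi$, every random convex contour $\Gamma$ has exactly one $\psi$-mean $\mu$. In particular, its VW, Ziezold and intrinsic means exist and are unique. For all $\xi\in P(\HH)$,
\begin{equation}\label{variance}
F(\xi)-F(\mu)\ge g\,\sin^2d(\xi,\mu),\qquad g=\frac{EJ(\Gamma)}7\ge\frac{EA(\Gamma)}{73}.
\end{equation}
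If $[\Gamma]\in\mathcal C_0$ almost surely, the first inequality also holds with $g=1/30$.
\end{theorem}

\begin{proof}
By \eqref{parseval} and Lemma \ref{l:known}, $\mathcal C$ lies in the closed ball of radius $\arccos(2/\pi)$ about $[e_1]$. By Theorem \ref{t:gap}, we may apply Theorem \ref{t:transfer} with $\mathcal S=\mathcal C$. Now apply Theorem \ref{t:gap} to the distribution reweighted by $W/EW$. It shows that the gap in \eqref{growth} is at least $E(WJ)/7\ge EJ/7$. On $\mathcal C_0$, Theorem \ref{t:far} gives the lower bound $EW/30\ge1/30$ in the same way.
\end{proof}

The theorem covers empirical distributions. Hence the sample $\psi$-mean $\hat\mu_n$ is well defined for every sample of convex contours, and by \eqref{variance} it is continuous in the data. Its error can be bounded by the stability argument of Bousquet and Elisseeff (2002) \cite{BE}. Write $\ell(\gamma,\xi)=\psi(|\ip\gamma\xi|^2)$, and suppose that for some $L\ge1$ and all $\gamma,\xi,\zeta$,
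\begin{equation}\label{lip}
|\ell(\gamma,\xi)-\ell(\gamma,\zeta)|\le L\sin d(\xi,\zeta).
\end{equation}
The three losses of Example \ref{e:loss} are $\pi$-Lipschitz functions of $d$, so they satisfy \eqref{lip} with $L=5$.

\begin{proposition}
Assume \eqref{lip}, and let $\Gamma_1,\dots,\Gamma_n$ be i.i.d.\ convex contours. Then, for every $n$,
\[
E\sin^2d(\hat\mu_n,\mu)\le\frac{105L^2}{n\,(EJ)^2}.
\]
For distributions on $\mathcal C_0$, the left side is also at most $1800L^2/n$.
\end{proposition}

\begin{proof}
Let $F_n$ be the empirical Fr\'echet function. Define $F_n'$ and $\hat\mu_n'$ by replacing $\Gamma_1$ with an independent copy $\Gamma_0$. Put $J_i=J(\Gamma_i)\in(0,1]$, $S=J_1+\dots+J_n$ and $D=\sin d(\hat\mu_n,\hat\mu_n')$. By \eqref{variance} for the empirical distribution,
\[
\frac S{7n}D^2\le F_n(\hat\mu_n')-F_n(\hat\mu_n)\le(F_n-F_n')(\hat\mu_n')-(F_n-F_n')(\hat\mu_n)\le\frac{2LD}n .
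\]
Thus $D\le\min(1,14L/S)\le15L/(1+S)$. By independence and symmetry,
\[
EJ\cdot E\frac1{1+S}\le E\frac{J_0}{J_0+S}=\frac1{n+1},
\]
so $ED\le15L/(nEJ)$. Since $EF_n(\hat\mu_n)\le F(\mu)$,
\[
EF(\hat\mu_n)-F(\mu)\le E\{\ell(\Gamma_1,\hat\mu_n')-\ell(\Gamma_1,\hat\mu_n)\}\le L\,ED .
\]
A second use of \eqref{variance} gives the first bound. On $\mathcal C_0$ we use $g=1/30$ both times, the first time obtaining $D\le60L/n$.
\end{proof}

\section{Examples Showing the Role of the Hypotheses}

\begin{example}\label{e:rect}
Give a fixed convex contour of unit norm a uniformly distributed starting point. The mean operator is diagonal in the basis $(e_k)$, with entries $|c_k|^2$. By \eqref{parseval} and Lemma \ref{l:known}, the largest entry is $|c_1|^2$. The gap is therefore at most $J$, and the first bound in \eqref{gap} is attained up to a factor of $7$ for every convex outline.

For a unit speed rectangle with sides $h$ and $\pi-h$, direct integration gives $|c_{\pm1}|^2=4(1\pm\sin h)/\pi^2$. As $h\to0$ we have $J/A\to8/\pi^3$, so the linear dependence on area in \eqref{gap} is also of the right order. The rectangle tends to a doubled segment, whose parameterization is a triangle wave of squared norm $\pi^2/12$. Hence, after normalization,
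\[
\lambda_1\to48/\pi^4<1/2 .
\]
For small $h$, no closed ball of radius $\pi/4$ carries this distribution. Furthermore, a triangle wave is orthogonal to its shift by a quarter period, so $\mathcal C$ has diameter $\pi/2$.
\end{example}

The total absolute curvature of a contour is at least $2\pi$, with equality exactly for convex contours. With arbitrary starting points, Theorem \ref{t:main} allows no excess at all.

\begin{proposition}\label{p:threshold}
For every loss $\psi$ and every $\varepsilon>0$, there is a random contour with total absolute curvature less than $2\pi+\varepsilon$ that does not have a unique $\psi$-mean.
\end{proposition}

\begin{proof}
We first construct a nearly convex contour with $J<0$. For small $\alpha,h>0$, define $l$ by $h+2l+h\cos\alpha=\pi$, and put $p=he^{i\alpha}$ and $q=p+le^{-i\alpha}$. For $\delta>0$, the polygon with successive vertices
\[
0,\quad p,\quad q,\quad p+i\delta,\quad-\bar p+i\delta,\quad-\bar q,\quad-\bar p
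\]
is simple and counterclockwise. As $\delta\to0$, its total absolute curvature tends to $2\pi+8\alpha$. Its constant speed parameterization from $0$ converges uniformly to a unit speed curve $x+iy$, where $x$ is odd, $y$ is even, and $x>0$ on $(0,\pi)$. Centering does not affect $J$, so for the limit curve
\[
J=\frac4{\pi^2}\int_0^\pi x\sin t\,dt\int_0^\pi y'\sin t\,dt .
\]
On successive intervals of lengths $h,l,l,h\cos\alpha$, the derivative $y'$ equals $\sin\alpha$, $-\sin\alpha$, $\sin\alpha$, $0$. The second integral is therefore
\[
\sin\alpha\,\Bigl\{1-2\cos h+\cos(h\cos\alpha)-2\sin\frac{h(1-\cos\alpha)}2\Bigr\}
=-h\sin\alpha\,(1-\cos\alpha)+O(h^2).
\]
Choose $\alpha$, then $h$, then $\delta$ small enough. The polygon then has total absolute curvature below $2\pi+\varepsilon$, and $J<0$. It is also as close as we wish to a doubled segment, for which $|c_k|\le|c_1|/9$ when $|k|\ge2$. After centering and normalizing, we thus have $|c_{-1}|>|c_1|>|c_k|$ for all $|k|\ge2$.

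With probability $w$, let $\Gamma$ be this polygon with a uniformly distributed starting point. Otherwise let it be the circle $e_1$. Then
\[
F(e_1)=w\psi(|c_1|^2)+(1-w)\psi(1),\qquad F(e_k)=w\psi(|c_k|^2)+(1-w)\psi(0)\quad(k\ne1).
\]
Since $\psi$ is strictly decreasing, there is a $w\in(0,1)$ for which $F(e_1)=F(e_{-1})<F(e_k)$ for all $|k|\ge2$. The distribution of $[\Gamma]$ is invariant under shifts of the parameter. A unique mean would be fixed by all shifts, and so would be one of the points $[e_k]$. None of these is a unique minimizer.
\end{proof}

\begin{example}\label{e:landmarks}
Convexity is not sufficient for labeled landmarks. In the shape space $\mathbb CP^2$ of four landmarks, cyclic relabeling fixes exactly three points, $f_k=[1:i^k:i^{2k}:i^{3k}]$, $k=1,2,3$. Consider the counterclockwise trapezoid $(-1,\,1,\,\varepsilon+i\varepsilon,\,-\varepsilon+i\varepsilon)$. As $\varepsilon\to0$, the squared cosines of its distances to $f_1,f_2,f_3$ tend to $1/4,1/2,1/4$. Fix a small $\varepsilon$, and mix the uniform distribution on its four cyclic relabelings with a point mass at the square $f_1$. For a suitable mixing weight, $F(f_1)=F(f_2)<F(f_3)$. As in the last proof, this distribution on five convex quadrilaterals has no unique $\psi$-mean.
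\end{example}

\section{Discussion}

For convex contours, nonfocality can be dropped from the assumptions of \cite{EPR}. With the labeling used there, every inverse eigenvalue gap in the population and sample covariance formulas is at most $30$. The same is true for inscribed polygons, provided that each is parameterized by its own arclength. Example \ref{e:landmarks} shows that one cannot simply pass to arbitrary vectors of vertices.

The two choices of starting point behave differently. The farthest point rule places all convex contours in a single ball of radius less than $\pi/4$, so uniqueness survives small perturbations of the outlines. For arbitrary starting points, uniqueness comes from orientation, and Proposition \ref{p:threshold} shows that it ends exactly at convexity.

Two matters are not settled here. First, we have not found the best constants in Theorems \ref{t:gap} and \ref{t:far}. Second, as in \cite{EPR}, the means are taken in $P(\HH)$, and we do not claim that they are themselves convex or of constant speed. It would be of interest to describe which curves occur as means of convex contours.

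\end{document}
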